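\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\ep}{\epsilon}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Sing}{\operatorname{Sing}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hom}{\operatorname{Hom}}

\begin{document}

\title[A Converse to Homological Selection]{Nash Equilibria and a Converse to Homological Selection}
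\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuous map from a compact connected oriented PL $m$-manifold to the symmetric product $\Sym_d(Y)$ of a disk determines a homological selection of degree $d$. We prove a converse. If a multifunction into $Y$ has open graph and connected values, then each of its homological selections of degree $d\ge m$ comes from a continuous $d$-valued selection, and the bound $m$ is sharp. For disconnected values the same holds if the class has weight at least $m$ on every component of every value.

We deduce that a best response with connected values can be approximated in graph by maps to symmetric products exactly when one cohomology class has infinite order. If one player may be added to the game, this condition is also equivalent to the existence of a Nash equilibrium against all configurable opponents. For polyhedral graphs with arbitrary values, approximability is decidable by linear programming.
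\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is about the following question.

\smallskip
\emph{Suppose that the graph of a multifunction $F$, from an $m$-manifold $X$ to a disk, carries an $m$-cycle of degree $d$ over $X$. Can one choose $d$ points of $F(x)$, unordered and counted with multiplicity, that depend continuously on $x$?}
\smallskip

Basu, Basu and Mj \cite{BBM} call such a cycle a homological selection. They show that every continuous map $\DD^m\to\Sym_d(\DD^n)$ has one. They deduce that a game has a Nash equilibrium if its best responses are weakly configurable, that is, if they have approximate selections with values in symmetric products. To verify this hypothesis one has to construct the maps, which raises a second question.

\smallskip
\emph{Which best responses have such approximate selections, and is the hypothesis needed for equilibria to exist?}

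\subsection{Preliminaries}
Throughout, $X$ is a compact connected oriented PL manifold of dimension $m\ge1$, possibly with boundary, with a path metric. The target $Y$ is a convex polytope of dimension $n\ge 1$, and $\pi:X\times Y\to X$ is the projection. Coefficients are integers unless indicated. We identify a multifunction with its graph $E\subset X\times Y$. Its value at $x$ is written $E_x$, and $\partial E$ means $E\cap\pi^{-1}(\partial X)$. Points of $\Sym_d(Y)=Y^d/\Sigma_d$ are written as sums.

\begin{defn}
A {\bf $d$-selection} of $E$ is a continuous map $f:X\to\Sym_d(Y)$, $d\ge1$, whose graph $\gr(f)=\{(x,y): y \text{ occurs in } f(x)\}$ lies in $E$. The degree of a class $z\in H_m(E,\partial E)$ is defined by $\pi_*z=(\deg z)[X]$. A {\bf homological selection} of $E$ is a class of non-zero degree.
\end{defn}

\begin{defn}
A closed set $\Gamma\subset X\times Y$ is {\bf $d$-approximable} if every neighborhood of $\Gamma$ has a $d$-selection. It is {\bf approximable} if every neighborhood has a $d$-selection for some $d$, which may depend on the neighborhood. We write
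$$\theta_\Gamma\in\check H^m(\Gamma,\partial\Gamma)$$
for the pull-back, in \v Cech cohomology, of the generator of $H^m(X,\partial X)$.
\end{defn}

In the language of \cite{BBM}, $\Gamma$ is \emph{configurable} if it has a $d$-selection for some $d$. It is \emph{weakly configurable} if for each $\ep>0$ the same is true of $\{(x,y):\dist(y,\Gamma_x)<\ep\}$. Weak configurability implies approximability, and the two agree when $\Gamma_x$ is continuous in the Hausdorff metric. We use neighborhoods of the graph because best responses are usually discontinuous.

\subsection{Selections and Equilibria}
The main result is Theorem \ref{main}. Let $E$ be open with connected values. Then \emph{every homological selection of degree $d\ge m$ is the class of a $d$-selection}, and for $d>m$ that selection is unique up to homotopy. The values need not be acyclic, and their homotopy type may vary with $x$. If the values are disconnected, a homology class gives each component an integer weight, and the class is realized when all these weights are at least $m$. The theorem has the following consequences.

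\begin{enumerate}
\item A closed graph $\Gamma$ with non-empty connected values is approximable if and only if $\theta_\Gamma$ has infinite order. For $d\ge m$, the divisibility of $\theta_\Gamma$ decides whether $\Gamma$ is $d$-approximable (Theorem \ref{index}).

\item Michael's selection theorem over $X$ requires $(m-1)$-connected values. For $d$-selections with $d\ge m$, and under the uniform version of his local hypothesis, this can be replaced by connectedness and a homological condition which is also necessary (Theorem \ref{exact}).

\item A polyhedral graph with arbitrary values is approximable if and only if some subcomplex has a homological selection with positive weights. Given triangulations that make $\pi$ simplicial, this can be decided in polynomial time (Theorem \ref{poly}).

\item Suppose a player's best response has connected values and is not approximable. Then, after one player is added, the other players can be given configurable best responses so that there is no Nash equilibrium (Theorem \ref{nash}). In this sense the hypothesis of \cite{BBM}, read with graph approximations, is necessary for connected values. Theorem \ref{two} gives an exact two-player criterion under a non-separation assumption.
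\end{enumerate}

Section \ref{ctr} shows the limits of these statements. For every $m\ge2$ there is an open graph with connected values that has homological selections of all degrees but no $d$-selection with $d<m$. Also, non-negative weights are not enough when the values are disconnected.

\subsection{Motivational Example: Filling a Loop}\label{example}
Let $K\subset Y$ be a compact connected polyhedron and $\gamma:S^{m-1}\to K$ a PL map. Write $X=\DD^m$ as the union of a closed inner disk $D'$ and a collar $S^{m-1}\times(0,1]$. Let $\Gamma_\gamma$ have the value $K$ on $D'$ and the value $\{\gamma(u)\}$ at the point $(u,t)$ of the collar. Projection to $Y$ is a homotopy equivalence $\Gamma_\gamma\to K$, and it restricts to $\gamma$ on $\partial\Gamma_\gamma=S^{m-1}$.

Take $m=2$. Then $\Gamma_\gamma$ is $1$-approximable if and only if the loop $\gamma$ is null-homotopic. So the single-valued problem contains the word problem and is undecidable. On the other hand, $\Gamma_\gamma$ has a homological selection of degree $2$ if and only if $2[\gamma]=0$ in $H_1(K)$. In that case two copies of $\gamma$ bound a map $q:S\to K$ of a connected oriented surface. The surface is a double branched covering $p:S\to D'$, and $x\mapsto q(p^{-1}(x))$ extends over the collar to a $2$-selection. Theorem \ref{main} extends this construction to all dimensions and to varying values.

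\medskip
\noindent{\bf Earlier work:} The passage from selections to cycles is a form of the transfer for ramified coverings \cite{LSmith}, and the resulting fixed point theorem goes back to Maxwell \cite{Maxwell}. With mod $2$ coefficients, having a homological selection is the spanning property of \cite{SST,SSST}. Allowing negative multiplicities gives the weighted maps of Darbo \cite{Darbo} and Jerrard \cite{Jerrard}. For these the converse is a form of Poincar\'e duality (Lemma \ref{signed}), and approximation of acyclic multifunctions by weighted maps is treated in \cite{PS}. The homological selection theorems of \cite{BC,Valov} produce chain maps under acyclicity assumptions.

Our contribution is to remove the negative multiplicities, without acyclicity or local triviality. For a fiber bundle this step would be ordinary obstruction theory for fiberwise symmetric products (cf.\ \cite{CJ}). Lemma \ref{conn} belongs to the classical theory of symmetric products \cite{DP,KK}; we include a proof because we need it without simple connectivity. The nested carriers in Lemma \ref{compress} follow the method of filtrations \cite{SB,BCK}. The lower bound in Section \ref{sharp} adapts the cup-length argument of Berstein and Edmonds \cite{BE}; see also \cite{Gugnin}.

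\section{Realizing Homological Selections}

We first represent a homology class by a selection with multiplicities of both signs. We then deform it until all the multiplicities are positive.

\subsection{Weights}
Let $c$ be a singular $m$-chain in $X\times Y$ with boundary in $\partial X\times Y$, and let $|c|$ be its support. Let $N\subset X$ be open and connected, and let $G$ be open and closed in $|c|\cap\pi^{-1}(N)$. For $x'\in N\setminus\partial X$, excision gives the part of $c$ in $G$ a class in $H_m(G,G\setminus\pi^{-1}(x'))$. Its image in $H_m(X,X\setminus x')=\Z$ is locally constant in $x'$, hence constant. This is the degree of $G$ over $N$.

Suppose that the components of each $E_x$ are open in $E_x$. This holds if $E$ is open or is a compact polyhedron. Let $z=[c]\in H_m(E,\partial E)$ and let $C$ be a component of $E_x$. The splitting of $|c|_x$ into the compact sets $|c|_x\cap C$ and $|c|_x\setminus C$ extends to a splitting of $|c|$ over a small connected neighborhood of $x$. The {\bf weight} $w_z(x,C)$ is the degree of the first part. Splitting a homology between two cycles in the same way shows that it depends only on $z$. Two properties follow from the definition.

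\begin{enumerate}
\item[(W1)] The weights at $x$ add up to $\deg z$. If $E\subset E'$, the weight of a component of $E'_x$ is the sum of the weights of the components of $E_x$ inside it.
\item[(W2)] If $N$ is open and connected and $G$ is open and closed in $E\cap\pi^{-1}(N)$, then the total weight of $G_x$ is independent of $x\in N$. We call it the weight of $G$.
\end{enumerate}

A homological selection is {\bf positive} if $w_z(x,C)>0$ for all $x$ and $C$.

\subsection{The Class of a Selection}
For a simplicial set $S$, let $\Z S$ be the free simplicial abelian group, whose $j$-simplices are the $j$-chains of $S$. The chains with non-negative coefficients adding up to $d$ form the simplicial subset $\Sym_d S$. With the compactly generated topology, $|\Sym_dS|=\Sym_d|S|$. Reading a simplex of $\Z S$ as a chain of $S$ defines a chain map
$$\tr:C_*(\Z S)\to C_*(S).$$

If $V$ has the homotopy type of a CW complex, then $|\Sym_d\Sing V|\to\Sym_d(V)$ is a weak equivalence, because $\Sym_d$ preserves homotopy equivalences. For pairs of such spaces we therefore have a natural homomorphism
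$$\tr:H_*(\Sym_dV,\Sym_dV')\to H_*(V,V').$$

For the rest of this section $E$ is open. As in \cite{BBM}, a $d$-selection $f$ gives a map $\beta(f):X\to\Sym_d(E)$, $x\mapsto\{x\}\times f(x)$. The class of $f$ is
$$[f]=\tr\,\beta(f)_*[X]\in H_m(E,\partial E).$$

For $V\subset Y$ put $Z(V)=|\Z\Sing V|$. This is a subcomplex of $Z(Y)$, and its set of components is $H_0(V)$. Put $P=|\Sym_d\Sing Y|\subset Z(Y)$, and let $\ev:P\to\Sym_d(Y)$ be the natural map.

\begin{defn}
A {\bf signed selection} of $E$ is a continuous map $h:X\to Z(Y)$ such that, for some triangulation $T$ of $X$,
$$h(\sigma)\subset Z(E_x)\quad\text{whenever } x\in\sigma\in T.$$
A homotopy $H$ of signed selections must satisfy the same condition with $H(\sigma\times[0,1])$ in place of $h(\sigma)$. We call $h$ {\bf simplicial} if, for such a $T$ with ordered vertices, it is the realization of a simplicial map $s:T\to\Z\Sing Y$.
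\end{defn}

A signed selection also has a class. Let $W\subset\Sing X\times\Z\Sing Y$ consist of the pairs $(\sigma,\sum n_a\ell_a)$ with $\im\sigma\times\im\ell_a\subset E$ for all $a$. Define
$$\mu:W\to\Z\Sing E,\qquad \mu\Big(\sigma,\sum n_a\ell_a\Big)=\sum n_a(\sigma,\ell_a).$$
Ordering the vertices of $T$ gives a map $\iota:X\to|\Sing X|$, and $(\iota,h)$ maps $X$ into $|W|$. Put
$$[h]=\tr\,\mu_*(\iota,h)_*[X]\in H_m(E,\partial E).$$
Reordering or subdividing $T$ changes $\iota$ by a homotopy that keeps each $\sigma\in T$ in the contractible space $|\Sing\sigma|$. So $[h]$ is well defined, and it is a homotopy invariant. We shall use two observations.

\begin{enumerate}
\item[(S1)] If $h(X)\subset P$, then $f=\ev\circ h$ is a $d$-selection. Moreover $[f]=[h]$, since $\mu\circ(\iota,h)$ lifts $\beta(f)$.
\item[(S2)] Suppose $h$ is simplicial, with $s(\tau)=\sum n_a\ell_a$ on the $m$-simplex $\tau$. Then $[h]$ is represented by the sum over all $\tau$ of the chains $\sum n_a\gr(\ell_a)$, where each graph is oriented as $X$ is. Computing weights at interior points of an $m$-simplex containing $x$, we see that $h(x)$ lies in the component $\sum_Cw_{[h]}(x,C)[C]$ of $Z(E_x)$.
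\end{enumerate}

The next lemma is the Homological Selection Theorem of \cite{BBM}, in the form that we need.

\begin{lemma}\label{forward}
Every $d$-selection of $E$ is homotopic, through $d$-selections, to one of the form $f=\ev\circ h$, where $h:X\to P$ is a simplicial signed selection and all the maps $\ell_a$ are affine. For such an $f$, which we call simplicial, $\gr(f)$ is a compact $m$-dimensional polyhedron. It carries a cycle representing $[f]$ whose weights are the multiplicities of $f$. In particular $\deg[f]=d$.
\end{lemma}

\begin{proof}
The polytope $Y^d$ has arbitrarily fine regular $\Sigma_d$-invariant triangulations \cite[Chapter III]{Bredon}. Such a triangulation induces one of $\Sym_d(Y)$. The simplices lying over a given simplex form one orbit, and each maps isomorphically onto it.

Replace the given selection by a simplicial approximation $f:T\to\Sym_d(Y)$. If the triangulations are fine, the linear homotopy consists of selections of $E$. On each simplex of $T$ the map $f$ lifts to an affine map $(\ell_1,\dots,\ell_d)$ into a simplex of $Y^d$. The sum $\ell_1+\dots+\ell_d$ does not depend on the choice of that simplex, so these sums define a simplicial map $T\to\Sym_d\Sing Y$. It is a signed selection when the triangulations are fine. Now apply (S1) and (S2).
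\end{proof}

\begin{lemma}\label{signed}
Every $z\in H_m(E,\partial E)$ is the class of a simplicial signed selection.
\end{lemma}

\begin{proof}
Represent $z$ by a simplicial chain $c$ in a compact subpolyhedron of $E$. Let $p:(|c|,|\partial c|)\to(X,\partial X)$ and $q:|c|\to Y$ be the projections. We have $\dim|c|\le m$ and $\dim|\partial c|\le m-1$. By general position \cite[Chapter IV]{Hudson}, an arbitrarily small homotopy of pairs makes $p$ a non-degenerate PL map. Since $E$ is open, $(p,q)_*c$ still represents $z$.

Triangulate so that $p:|c|\to T$ is simplicial. It is then injective on simplices, so subdivisions of $T$ pull back to subdivisions of $|c|$. Hence we may assume that $p(\kappa)\times q(\kappa)\subset E$ for every simplex $\kappa$. Order the vertices of $T$. Then each $\ell_\kappa=q\circ(p|_\kappa)^{-1}$ is a singular simplex of $Y$. For an $m$-simplex $\tau$ of $T$ put
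$$s(\tau)=\sum_{p(\kappa)=\tau}n_\kappa\ell_\kappa,$$
where $n_\kappa$ is the coefficient of $\kappa$ in $c$ when $\kappa$ has the orientation pulled back from $X$.

Suppose that distinct $m$-simplices $\tau,\tau'$ share a facet $\sigma$. Then $\sigma\not\subset\partial X$, so every simplex over $\sigma$ has coefficient zero in $\partial c$. Since $\tau$ and $\tau'$ induce opposite orientations on $\sigma$, it follows that $s(\tau)|_\sigma=s(\tau')|_\sigma$.

Now let $\sigma$ be any simplex. Its link is a sphere or a ball, so any two $m$-simplices containing $\sigma$ are joined by a sequence of such simplices in which neighbors share a facet. Thus $s(\sigma)=s(\tau)|_\sigma$ is independent of $\tau\supset\sigma$. This defines a simplicial signed selection, and its class is $z$ by (S2).
\end{proof}

\subsection{Removing Negative Multiplicities}
We begin with a single value of the multifunction.

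\begin{lemma}\label{conn}
Let $S$ be a connected simplicial set, let $d\ge1$, and let $(\Z S)_d$ consist of the chains whose coefficients add up to $d$. Then the pair $(|(\Z S)_d|,|\Sym_dS|)$ is $d$-connected.
\end{lemma}

\begin{proof}
Choose a vertex $v$ and identify $(\Z S)_d$ with $\Z S/\Z v$. The inclusion factors as $\Sym_dS\to\Sym_\infty S\to\Z S/\Z v$, where the symmetric products are nested by adding $v$. The second map is a weak equivalence by the Dold--Thom Theorem \cite{DT}. So it suffices to show that
$$(\Sym_kV,\Sym_{k-1}V)\ \text{ is $(k-1)$-connected}$$
for $k\ge2$ and $V=|S|$. By homotopy invariance and compactness, we may replace $V$ by the realization of a finite simplicial set whose only vertex is $v$.

For $k\ge2$ the map $\pi_1(V)\to\pi_1(\Sym_kV)$ is the abelianization \cite{PSmith,DP}. This settles the case $k=2$. For $k\ge3$ it shows that the inclusion of $\Sym_{k-1}V$ in $\Sym_kV$ is an isomorphism on $\pi_1$. Suppose that the first non-zero relative homotopy group $L$ occurs in degree $i$. The Hurewicz Theorem for the universal covers gives
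$$H^i(\Sym_kV,\Sym_{k-1}V;L)=\Hom_{\pi_1}(L,L)\neq0.$$
It is therefore enough to prove that $H^i_c(\Sym_k(V\setminus v);L)=0$ for all $i<k$ and all local systems $L$.

Filter $\Sym_k(V\setminus v)$ by the sum of the dimensions of the open cells containing the $k$ points. This is a finite filtration by closed sets. Its successive differences are disjoint unions of products
$$\Omega=\prod_a\Sym_{j_a}(\R^{r_a}),\qquad r_a\ge1,\quad\sum j_a=k.$$
Forgetting one coordinate in each cell maps $\Omega$ to $\prod_a\Sym_{j_a}(\R^{r_a-1})$. Since $\Sym_j(\R)\cong\R\times[0,\infty)^{j-1}$, every fiber has the form $\R^b\times[0,\infty)^{k-b}$. This is $\R^k$ or a closed half-space. In either case $L$ is constant on it, and its compactly supported cohomology vanishes below degree $k$. The Leray spectral sequence with compact supports gives the same vanishing for $\Omega$. The exact sequences of the filtration then give it for $\Sym_k(V\setminus v)$.
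\end{proof}

The spaces $Z(E_x)$ do not form a fibration over $X$. The following lemma replaces obstruction theory.

\begin{lemma}\label{compress}
Let $h$ be a signed selection, and let $Z_x$ be the component of $Z(E_x)$ containing $h(x)$. Suppose that $(Z_x,Z_x\cap P)$ is $m$-connected for every $x$. Then $h$ is homotopic, as a signed selection, to a map into $P$. The homotopy can be kept fixed on any subpolyhedron that $h$ already maps into $P$.
\end{lemma}

\begin{proof}
A finite subcomplex of $Z(E_x)$ involves finitely many singular simplices. Since $E$ is open, it lies in $Z(E_{x'})$ for all $x'$ near $x$.

By a \emph{carrier} $K$ we mean a finite family of pairs $(N_\alpha,K_\alpha)$, where the $N_\alpha$ are closed sets covering $X$, the $K_\alpha$ are finite connected subcomplexes of $Z(Y)$, and
$$h(N_\alpha)\subset K_\alpha\subset Z(E_x)\quad\text{for all }x\in N_\alpha.$$
Let $K(x)$ be the union of the $K_\alpha$ with $x\in N_\alpha$. It is a finite connected complex containing $h(x)$, so it lies in $Z_x$. Since the $N_\alpha$ are closed, $K(x')\subset K(x)$ for all $x'$ near $x$.

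We construct carriers $K^0,\dots,K^{m+1}$. For $K^0$, pair each simplex $\sigma\in T$ with the smallest subcomplex containing $h(\sigma)$. Suppose that $K^j$ is given, and fix $x$. By hypothesis, the $m$-skeleton of $K^j(x)$ can be deformed into $P$ inside $Z_x$, keeping its intersection with $P$ fixed. Let $L_x\subset Z_x$ be a finite connected subcomplex containing $K^j(x)$ and the image of this deformation. By cellular approximation, the following holds.

\begin{enumerate}
\item[$(*)$] For $i\le m$, every map $(\DD^i,S^{i-1})\to(K^j(x),K^j(x)\cap P)$ is homotopic in $L_x$, relative to $S^{i-1}$, to a map into $P$.
\end{enumerate}

Choose a closed neighborhood $N_x$ of $x$ such that $K^j(x')\subset K^j(x)$ and $L_x\subset Z(E_{x'})$ for all $x'\in N_x$. Then $h(N_x)\subset L_x$. Let $K^{j+1}$ consist of finitely many pairs $(N_x,L_x)$, chosen so that the interiors of the $N_x$ cover $X$. Note that $K^j(x')\subset K^{j+1}(x')$ for every $x'$.

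Now subdivide $T$ so finely that, for each $j=0,\dots,m$, every simplex lies in one of the sets $N_x$ of $K^{j+1}$. We construct $H$ over successive skeleta, with $H_0=h$ and with $H_1$ mapping into $P$, so that
$$H(\sigma\times[0,1])\subset K^{j+1}(x')\quad\text{for every $j$-simplex $\sigma$ and every }x'\in\sigma.$$

Let $\sigma$ be a $j$-simplex, and choose a pair $(N_x,L_x)$ of $K^{j+1}$ with $\sigma\subset N_x$. The homotopy is already defined on the $j$-disk $\sigma\times0\,\cup\,\partial\sigma\times[0,1]$. It maps this disk into $\bigcup_{x'\in\sigma}K^j(x')\subset K^j(x)$, and it maps the boundary of the disk into $P$. By $(*)$ it extends to a map $\sigma\times[0,1]\to L_x$ that sends $\sigma\times1$ into $P$. On a simplex of the subpolyhedron to be kept fixed, take the constant homotopy. Since $L_x\subset K^{j+1}(x')\subset Z(E_{x'})$ for all $x'\in\sigma$, the induction is complete, and $H$ is a homotopy of signed selections.
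\end{proof}

\begin{theorem}[Realization Theorem]\label{main}
Let $E\subset X\times Y$ be open, and let $z$ be a homological selection of $E$ of degree $d$.
\begin{enumerate}
\item If $w_z(x,C)\ge m$ for all $x$ and all components $C$ of $E_x$, then $z=[f]$ for a $d$-selection $f$ of $E$.
\item If all these weights are at least $m+1$, then $f$ is unique up to homotopy through $d$-selections.
\end{enumerate}
In particular, suppose that the values of $E$ are connected. Then the map $f\mapsto[f]$, from homotopy classes of $d$-selections to homological selections of degree $d$, is onto for $d\ge m$ and bijective for $d>m$.
\end{theorem}

\begin{proof}
(1) By Lemma \ref{signed}, $z=[h]$ for a simplicial signed selection $h$. Fix $x$ and write $w_C=w_z(x,C)$. These numbers are positive and add up to $d$, so $E_x$ has finitely many components. By (S2),
$$Z_x=\prod_C|(\Z\Sing C)_{w_C}|,\qquad Z_x\cap P=\prod_C|\Sym_{w_C}\Sing C|.$$
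This pair is $m$-connected by Lemma \ref{conn}. Lemma \ref{compress} deforms $h$ into $P$, and (S1) gives $f$.

(2) Let $[f_0]=[f_1]=z$. By Lemma \ref{forward} we may take $f_0,f_1$ simplicial. Let $c_0,c_1$ be their cycles, and let $b$ be a PL chain in $E$ with $\partial b=c_1-c_0$ modulo chains in $\partial E$. Regard $E\times[0,1]$ as a multifunction on the $(m+1)$-manifold $X\times[0,1]$. For a suitable sign,
$$c=c_0\times[0,\tfrac12]\ \pm\ b\times\{\tfrac12\}\ +\ c_1\times[\tfrac12,1]$$
is a relative cycle. Its weights at $(x,t)$ are those of $z$ at $x$, since they can be computed at nearby points with $t\ne\frac12$.

Apply the proof of Lemma \ref{signed} to $c$. The projection $p$ is already non-degenerate where $t\le\frac14$ or $t\ge\frac34$, so we may leave it unchanged there. The resulting signed selection maps $X\times\{0,1\}$ into $P$, and it induces $f_0$ and $f_1$ on the two ends. As in (1), Lemmas \ref{conn} and \ref{compress} deform it into $P$ with the ends fixed. Composing with $\ev$ gives the homotopy.
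\end{proof}

\section{Approximate and Exact Selections}

For a closed set $\Gamma\subset X\times Y$, let $\Gamma^\ep$ be its open $\ep$-neighborhood for the maximum of the metrics on $X$ and $Y$.

\begin{lemma}\label{nbhd}
\begin{enumerate}
\item If the values of $\Gamma$ are non-empty and connected, so are those of $\Gamma^\ep$.
\item A positive homological selection of a compact polyhedron $\Gamma$ remains positive in $\Gamma^\ep$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be the open $\ep$-ball about $x$, which is connected, and put $\Gamma_B=\Gamma\cap\pi^{-1}(B)$. The value $\Gamma^\ep_x$ is the $\ep$-neighborhood in $Y$ of the projection of $\Gamma_B$.

In (1), $\Gamma_B\to B$ is a closed surjection with connected fibers. So $\Gamma_B$ is connected, and hence so is $\Gamma^\ep_x$.

In (2), let $C$ be a component of $\Gamma^\ep_x$. Then $G=\Gamma\cap(B\times C)$ is non-empty, and it is open and closed in $\Gamma_B$. Some fiber of $G$ thus has positive total weight. By (W2) so does $G_x$, and by (W1) so does $C$.
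\end{proof}

\begin{cor}
An open set $E\subset X\times Y$ has a $d$-selection for some $d$ if and only if some open subset of $E$ has a positive homological selection.
\end{cor}

\begin{proof}
If $z$ is positive, Theorem \ref{main} applies to $mz$. Conversely, take a simplicial selection $f$. For small $\ep$ we have $\gr(f)^\ep\subset E$, and Lemmas \ref{forward} and \ref{nbhd} apply.
\end{proof}

\subsection{Connected Values}

\begin{theorem}\label{index}
Let $\Gamma\subset X\times Y$ be closed, with non-empty connected values.
\begin{enumerate}
\item $\Gamma$ is approximable if and only if $\theta_\Gamma$ has infinite order.
\item Let $d\ge m$. Then $\Gamma$ is $d$-approximable if and only if every positive integer that divides $\theta_\Gamma$ in $\check H^m(\Gamma,\partial\Gamma)/\mathrm{torsion}$ also divides $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q_1\supset Q_2\supset\cdots$ be compact polyhedral neighborhoods with intersection $\Gamma$. Let $e_j\ge0$ generate the group of degrees of classes in $H_m(Q_j,\partial Q_j)$. Both the $Q_j$ and the $\Gamma^\ep$ form neighborhood bases. By Lemma \ref{forward}, Lemma \ref{nbhd}(1) and Theorem \ref{main}, $\Gamma$ is approximable if and only if all $e_j$ are non-zero. Likewise, for $d\ge m$, it is $d$-approximable if and only if all $e_j$ divide $d$.

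The group $H^m(Q_j,\partial Q_j)/\mathrm{torsion}$ is $\Hom(H_m(Q_j,\partial Q_j),\Z)$, and $\theta_{Q_j}$ corresponds to the degree. So $\theta_{Q_j}$ is torsion exactly when $e_j=0$, and a positive integer divides it modulo torsion exactly when that integer divides $e_j$. Finally,
$$\check H^m(\Gamma,\partial\Gamma)=\varinjlim H^m(Q_j,\partial Q_j).$$
Hence $\theta_\Gamma$ is torsion, or is divisible by a given integer modulo torsion, exactly when some $\theta_{Q_j}$ is. Both assertions follow.
\end{proof}

For continuous multifunctions with connected values, part (1) characterizes the weakly configurable ones. By the Vietoris--Begle Theorem, it also shows that a closed graph with rationally acyclic values is approximable. For integrally acyclic values, classical results give a bound that does not depend on $m$.

\begin{prop}
Let $\Gamma$ be closed, and suppose that every $\Gamma_x$ has the integral \v Cech cohomology of a point. Then $\Gamma$ is $2$-approximable.
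\end{prop}

\begin{proof}
Fix $x$, and let $V_1\supset V_2\supset\cdots$ be a basis of compact connected polyhedral neighborhoods of $\Gamma_x$. After passing to a subsequence, each inclusion is zero on reduced cohomology. For complexes of free abelian groups, a composite of two maps that are zero on cohomology is null-homotopic. So $V_{j+2}\to V_j$ is chain homotopic to a constant map.

Chain homotopic maps induce the same map on the homology of symmetric products \cite{Dold}. Thus $\Sym_2V_{j+2}\to\Sym_2V_j$ is zero on reduced homology. It is also zero on the fundamental groups, which are abelian. By the Hurewicz Theorem for inverse systems \cite{MS}, the systems $\pi_i(\Sym_2V_j)$ are pro-trivial. In other words, for every $i$, each neighborhood of $\Sym_2(\Gamma_x)$ contains a smaller one whose spheres of dimension at most $i$ contract in the larger.

An upper semicontinuous multifunction between compact polyhedra whose compact values have this property has a continuous map in every neighborhood of its graph \cite{GGK}. Apply this to $x\mapsto\Sym_2(\Gamma_x)\subset\Sym_2(Y)$.
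\end{proof}

We turn to exact selections. A family of sets is \emph{uniformly equi-$LC^{m-1}$} if for every $\ep>0$ there is $\delta>0$ with the following property. For $i<m$, every map of $S^i$ into a member of the family, with image of diameter less than $\delta$, extends to a map of $\DD^{i+1}$ into that member, with image of diameter less than $\ep$.

\begin{theorem}\label{exact}
Let $F\subset X\times Y$ be lower semicontinuous. Suppose that its values are non-empty, closed, connected and uniformly equi-$LC^{m-1}$. Let $d\ge m$. Then $F$ has a $d$-selection if and only if, for every $\ep>0$, the set
$$F(\ep)=\{(x,y):\dist(y,F_x)<\ep\}$$
has a homological selection of degree $d$. In particular, $F$ has a $d$-selection if it has a homological selection of degree $d$.
\end{theorem}

\begin{proof}
The set $F(\ep)$ is open by lower semicontinuity, and its values are connected. Necessity follows from Lemma \ref{forward}.

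For sufficiency we use Michael's theorem \cite[Theorem 4.1]{Michael}. It provides $\ep>0$ with the following property. Let $G$ be paracompact of dimension at most $m$, and let $\Phi$ be a lower semicontinuous multifunction on $G$ with values in the family $\{F_x\}$. If some continuous $g:G\to Y$ is everywhere within $\ep$ of $\Phi$, then $\Phi$ has a continuous single-valued selection.

By Theorem \ref{main} and Lemma \ref{forward}, $F(\ep)$ has a simplicial $d$-selection $f$. Take $G=\gr(f)$, $\Phi(x,y)=F_x$ and $g(x,y)=y$. We obtain a continuous $u:G\to Y$ with $u(x,y)\in F_x$. The map that sends $x$ to $\sum_au(x,y_a)$, where $f(x)=\sum_ay_a$, is a $d$-selection of $F$.
\end{proof}

\subsection{Polyhedral Graphs}

\begin{theorem}\label{poly}
Let $\Gamma\subset X\times Y$ be a compact polyhedron, with arbitrary values. Triangulate $\Gamma$ and $X$ so that $\pi:\Gamma\to X$ is simplicial. Then $\Gamma$ is approximable if and only if some subcomplex of $\Gamma$ has a positive homological selection. If this selection has degree $d$, then $\Gamma$ is $md$-approximable. Given the simplicial map, the condition can be decided in time polynomial in the number of simplices.
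\end{theorem}

\begin{proof}
If $z$ is positive on a subcomplex, apply Lemma \ref{nbhd}(2) and Theorem \ref{main} to $mz$. This proves sufficiency and the bound $md$.

For a simplex $\sigma$ of $X$ let $O_\sigma$ be its open star. Call the components of $\Gamma\cap\pi^{-1}(O_\sigma)$ the \emph{pieces} over $\sigma$. Shrinking to zero the barycentric coordinates of the vertices not over $\sigma$ deformation retracts this set onto $\Gamma\cap\pi^{-1}(\mathring\sigma)\cong\mathring\sigma\times\Gamma_x$, where $x\in\mathring\sigma$. So the pieces correspond to the components of $\Gamma_x$, and they have the same weights.

Suppose that a class $z$ has non-negative weights. Let $\Gamma^z$ be the union of the sets $\{x\}\times C$ with $w_z(x,C)>0$. It is a union of open simplices. If $\kappa'$ is a face of $\kappa$, then the piece over $\pi(\kappa')$ through $\mathring\kappa'$ contains the piece over $\pi(\kappa)$ through $\mathring\kappa$, so its weight is at least as large. Hence $\Gamma^z$ is a subcomplex.

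\smallskip
\noindent\emph{Necessity.} Pass to first derived subdivisions for which $\pi$ is still simplicial, and let stars and pieces refer to these. Choose non-empty connected open sets $N_\sigma$ with closure in $O_\sigma$, such that the sets $N_v$ of the vertices cover $X$. For example, require all the barycentric coordinates at the vertices of $\sigma$ to exceed $1/(m+2)$. Fix points $x_\sigma\in N_\sigma\setminus\partial X$.

Let $\rho:(U,\partial U)\to(\Gamma,\partial\Gamma)$ be a retraction of an open neighborhood. If $U$ is small, $\pi\rho$ is homotopic to $\pi$ through maps of pairs, with tracks of diameter less than every $\dist(N_\sigma,X\setminus O_\sigma)$. Let $f$ be a simplicial $d$-selection of $U$, and put $z=\rho_*[f]$. This class has degree $d$. We claim that for every piece $G$ over $\sigma$ and every $x\in N_\sigma$,
\begin{equation}\label{count}
\text{weight of }G=\#\{y\text{ in }f(x):\rho(x,y)\in G\},
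\end{equation}
counted with multiplicity.

The right side is constant on $N_\sigma$, because the disjoint open sets $\rho^{-1}(G)$ cover the part of $\gr(f)$ over $N_\sigma$. At $x_\sigma$ it is the local degree of $\pi$ on $\gr(f)\cap\rho^{-1}(G)$. The left side is the local degree of $\pi\rho$ on the same set. The frontier of this set in $\gr(f)$ is mapped outside $O_\sigma$ by $\pi\rho$, so it avoids $x_\sigma$ throughout the homotopy. The two degrees therefore agree, which proves \eqref{count}.

By \eqref{count}, $z$ has non-negative weights. So $\Gamma^z$ is a subcomplex of the original triangulation, and a full subcomplex of the derived one. Let $(x,y)\in\gr(f)$ and choose a vertex $v$ with $x\in N_v$. By \eqref{count}, $\rho(x,y)$ lies in a piece of positive weight over $v$. Hence the open simplex containing $\rho(x,y)$ has a vertex in $\Gamma^z$.

Thus $\rho(\gr(f))$ lies in the open star of $\Gamma^z$. This star deformation retracts onto $\Gamma^z$ by a homotopy preserving $\partial\Gamma$, so $z$ comes from a class in $H_m(\Gamma^z,\partial\Gamma^z)$. The components of $\Gamma^z_x$ are exactly the components of $\Gamma_x$ of positive weight. By (W1), that class is positive.

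\smallskip
\noindent\emph{The algorithm.} Return to the given triangulation and put $\Gamma_0=\Gamma$. Given $\Gamma_j$, consider its rational simplicial relative $m$-cycles. The weight of a piece over $\sigma$ is the signed sum of the coefficients of its $m$-simplices over one fixed $m$-simplex containing $\sigma$. So the cycles with non-negative weights form a cone defined by polynomially many linear conditions with coefficients $0,\pm1$.

For each piece, use linear programming to look for a cycle in this cone that gives it weight at least $1$. Add the cycles found and clear denominators to get $z_j$. Put $\Gamma_{j+1}=(\Gamma_j)^{z_j}$. The sequence stabilizes after at most as many steps as there are simplices.

If the final complex is non-empty, its $z_j$ is a positive homological selection. Conversely, suppose that a subcomplex $\Gamma'\subset\Gamma_j$ has a positive homological selection. By (W1), its image in $\Gamma_j$ has non-negative weights, and they are positive on every fiber component that meets $\Gamma'$. Hence $\Gamma'\subset\Gamma_{j+1}$, and by induction the final complex is non-empty.
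\end{proof}

\begin{rmk}
Suppose that the values of the polyhedron $\Gamma$ are finite. By (W2), a homological selection $z$ with non-negative weights then defines a continuous selection $x\mapsto\sum_yw_z(x,y)\,y$. So approximable and configurable are equivalent in this case. For maps from $X$ to finite subsets of $Y$ with polyhedral graph, the subset-lifting problem of \cite{BBM} is therefore a single linear program.
\end{rmk}

\section{Existence of Nash Equilibria}

In this section the strategy spaces $\A_i$ are convex polytopes of positive dimension, and the cost functions $r_i$ are continuous. We write $\A_{-i}=\prod_{j\ne i}\A_j$. The best response of player $i$ assigns to $a_{-i}\in\A_{-i}$ the set of minima of $r_i(\cdot,a_{-i})$. Its graph is closed and its values are non-empty. A Nash equilibrium is a point common to all these graphs.

Duality turns the absence of a homological selection into the presence of one in the complement.

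\begin{lemma}\label{dual}
Let $X$ be a convex polytope, let $\Gamma\subset X\times Y$ be closed, and let $d\ge1$. Regard $E=(X\times Y)\setminus\Gamma$ as a multifunction from $Y$ to $X$. Then $E$ has a homological selection of degree $d$ if and only if $d\,\theta_\Gamma=0$.
\end{lemma}

\begin{proof}
Let $M=\mathring X\times Y$. This is an oriented $(m+n)$-manifold with boundary $\mathring X\times\partial Y$. Put $E_0=M\setminus\Gamma$. Shrinking $X$ slightly moves any relative cycle of $E$ into $E_0$. So the degrees that occur form the image of
$$H_n(E_0,E_0\cap\partial M)\to H_n(M,\partial M)=\Z.$$
Poincar\'e--Lefschetz duality identifies this with the first map in the exact sequence
$$H^m_c(E_0)\to H^m_c(M)=\Z\to H^m_c(\Gamma\cap M)=\check H^m(\Gamma,\partial\Gamma).$$
The second map sends a generator to $\pm\theta_\Gamma$.
\end{proof}

The Realization Theorem converts the dual cycle into an opponent.

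\begin{theorem}\label{two}
Consider two-player games with $\A_1=Y$ and $\A_2=X$, in which player $1$ has a fixed best response $\Gamma\subset X\times Y$.
\begin{enumerate}
\item If $d\,\theta_\Gamma\neq0$, there is a Nash equilibrium whenever the best response of player $2$ is $d$-approximable.
\item Suppose that $d\,\theta_\Gamma=0$, that $d\ge n$, and that $\{x:y\notin\Gamma_x\}$ is connected for every $y\in Y$. Then there is a game with no Nash equilibrium in which the best response of player $2$ is the graph of a continuous map $Y\to\Sym_d(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E$ be the complement of $\Gamma$, as in Lemma \ref{dual}.

(1) If there is no equilibrium, $E$ is a neighborhood of the best response of player $2$, so it has a $d$-selection. Lemmas \ref{forward} and \ref{dual} give $d\,\theta_\Gamma=0$.

(2) The open set $E$ has connected values, and by Lemma \ref{dual} it has a homological selection of degree $d\ge\dim Y$. Theorem \ref{main} gives a $d$-selection $f:Y\to\Sym_d(X)$ of $E$. Let $r_2(x,y)$ be the distance from $x$ to the set of points of $f(y)$. This cost is continuous, and its best response is $\gr(f)$, which misses $\Gamma$.
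\end{proof}

Part (1) of the next theorem is the existence theorem of \cite{BBM}, stated with graph approximations. Part (2) is its converse for connected values.

\begin{theorem}\label{nash}
\begin{enumerate}
\item A game in which every best response is approximable has a Nash equilibrium.
\item Let $r_1$ be a cost function on $\A_1\times\dots\times\A_N$, $N\ge2$, whose best response $\Gamma$ has connected values. The following are equivalent.
\begin{enumerate}
\item $\Gamma$ is approximable.
\item $\theta_\Gamma$ has infinite order.
\item There is a Nash equilibrium whenever players $2,\dots,N$, and any finite number of added players who do not affect $r_1$, have configurable best responses.
\end{enumerate}
If these conditions fail, then (c) fails with one added player.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $f_i$ be a $d_i$-selection of the $\ep$-neighborhood of the $i$-th graph. Put $\A=\prod\A_i$ and $d=\prod d_i$. Taking all combinations of the points of the $f_i(a_{-i})$ defines a continuous map $f:\A\to\Sym_d(\A)$. The class $\theta$ of the diagonal in $\A\times\A$ has infinite order. By Lemmas \ref{forward} and \ref{dual}, $\gr(f)$ meets the diagonal. This gives a strategy profile within $\ep$ of all the graphs. A limit of such profiles as $\ep\to0$ is an equilibrium.

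(2) The equivalence of (a) and (b) is Theorem \ref{index}. Approximability is preserved when irrelevant variables are added, so (a) implies (c) by part (1).

Suppose that $\theta_\Gamma$ has finite order. Put $X=\A_2\times\dots\times\A_N$ and $Y=\A_1$. We must have $m\ge2$. Indeed, for $m=1$ each $\Gamma^\ep$ is connected, so it contains a path between the two ends of $X$. This path is a homological selection of degree $1$, and Theorem \ref{main} would make $\Gamma$ approximable.

Choose $d\ge m+n$ with $d\,\theta_\Gamma=0$, and consider
$$\widetilde\Gamma=\{(x,(y,x)):(x,y)\in\Gamma\}\subset X\times(Y\times X).$$
It is homeomorphic to $\Gamma$ over $X$, so $d\,\theta_{\widetilde\Gamma}=0$. Regard its complement as a multifunction on $Y\times X$. Each value is $X$ with at most one point removed, and is therefore connected. Lemma \ref{dual} and Theorem \ref{main} give a continuous map $f:Y\times X\to\Sym_d(X)$ such that $x$ does not occur in $f(y,x)$ when $(x,y)\in\Gamma$.

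Add a player who chooses $v=(v_2,\dots,v_N)\in X$ and pays the distance from $v$ to the set of points of $f(a_1,(a_2,\dots,a_N))$. For $2\le j\le N$, give player $j$ the cost $|a_j-v_j|^2$. All these best responses are configurable. At an equilibrium we would have $(a_2,\dots,a_N)=v$ and $(v,a_1)\in\Gamma$, and $v$ would occur in $f(a_1,v)$. This contradicts the choice of $f$.
\end{proof}

\section{Two Counterexamples}\label{ctr}

\subsection{The Bound $d\ge m$ Is Sharp}\label{sharp}
Let $m\ge2$. Let $K$ be the torus $\TT^m$ with an open ball removed, embedded as a polyhedron in a polytope $Y$. Let $\gamma:S^{m-1}\to\partial K$ be a PL homeomorphism, and let $\Gamma=\Gamma_\gamma$ be the multifunction of Section \ref{example}. Its values are connected.

\begin{prop}
The graph $\Gamma$ has a homological selection of degree $1$, and it is $d$-approximable if and only if $d\ge m$.
\end{prop}

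\begin{proof}
Projection gives $H_m(\Gamma,\partial\Gamma)\cong H_m(K,\partial K)=\Z$. The boundary of a generator is the fundamental class of $\partial\Gamma\cong\partial X$, so the generator has degree $\pm1$. By Lemma \ref{nbhd} and Theorem \ref{main}, $\Gamma$ is $d$-approximable for $d\ge m$.

Conversely, let $f$ be a $d$-selection of a small neighborhood of $\Gamma$. Retract the neighborhood to $\Gamma$ as in the proof of Theorem \ref{poly}. This sends $[f]$ to a class of degree $d$. Then project to $K/\partial K=\TT^m$. Applied to $\beta(f)$, these maps give
$$g:S^m=\DD^m/\partial\DD^m\to\Sym_d(\TT^m)\quad\text{with}\quad\tr\,g_*[S^m]=\pm d\,[\TT^m].$$

Let $u_1,\dots,u_m$ be the standard basis of $H^1(\TT^m;\Q)$. For non-empty $B\subset[m]=\{1,\dots,m\}$, put $p_B=\tr^*\big(\prod_{i\in B}u_i\big)$. Then $g^*p_{[m]}\ne0$. The rational cohomology of $\Sym_d(\TT^m)$ injects into that of $(\TT^m)^d$. By the definition of $\tr$, the image of $p_B$ is $\sum_{a=1}^d\prod_{i\in B}u_i^{(a)}$, where $u_i^{(a)}$ is pulled back from the $a$-th factor.

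For $\alpha:[m]\to[d]$ put $u^\alpha=u_1^{(\alpha(1))}\cdots u_m^{(\alpha(m))}$. If $\lambda$ is a partition of $[m]$, the sum of the $u^\alpha$ over all $\alpha$ that are constant on the blocks of $\lambda$ is $\pm\prod_{B\in\lambda}p_B$. M\"obius inversion on the lattice of partitions gives
$$\sum_{\alpha\text{ injective}}u^\alpha=\sum_\lambda\pm\prod_{B\in\lambda}(|B|-1)!\;p_B.$$
If $d<m$, the left side is an empty sum. Then $(m-1)!\,p_{[m]}$ is a sum of products of two or more classes of positive degree. Such products pull back to zero on $S^m$, which contradicts $g^*p_{[m]}\neq0$.
\end{proof}

For small $\ep$, the open set $\Gamma^\ep$ thus has connected values and homological selections of every non-zero degree, but no $d$-selection with $d<m$.

\subsection{Non-negative Weights Do Not Suffice}
Let $X=[-2,2]^2\subset\C$ and $Y=[-2,2]^3\subset\C\times\R$. For $x\ne\pm1$, let $u(x)$ be the unit complex number with the same argument as $(x-1)/(x+1)$. Define
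$$\Gamma=\{(x,u(x),0):x\ne\pm1\}\ \cup\ \{(x,\zeta,1-x^2):x\in[-1,1],\ |\zeta|=1\}.$$
The closure of the first set is a disk with two holes. The second set is a tube that joins the holes. Since $u$ winds in opposite directions about $1$ and $-1$, the surface $\Gamma$ is orientable. Its fundamental class is a homological selection of degree $1$. It has weight $0$ on the circles at positive height and weight $1$ on all other components. By (W1), its weights in every open neighborhood are non-negative.

Nevertheless, $\Gamma$ is not approximable. Suppose that $f$ is a $d$-selection of $\Gamma^\ep$, with $\ep$ small. For $x$ on the imaginary axis, each point of $f(x)$ has height less than $\frac14$ or greater than $\frac34$. The number of points of the second kind is constant along the axis, and it is zero at $x=2i$. So on the whole boundary of the right half $X_+$ of the square, all points of $f(x)$ are close to $(u(x),0)$.

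The complex coordinates of the points of $f(x)$ are never zero. Their product is therefore a continuous map $X_+\to\C\setminus\{0\}$. On $\partial X_+$ it is homotopic to $u^d$, which has winding number $d\neq0$. This is impossible, because $X_+$ is a disk. \hfill$\Box$

\end{document}
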